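# Sketch Size versus Sweeps: A Lower Bound for Sketched Methods on Large-Scale Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched second-order methods for Markov Decision Processes (MDPs) try to avoid the $H=1/(1-\gamma)$ sweeps of value iteration while keeping only a small summary of the model. We prove that, in the worst case, no method achieves both goals. Consider any randomized algorithm that extracts $M$ bits from the transition table in each of $p$ sweeps, by arbitrary adaptive and nonlinear rules and with unlimited computation. If it finds the optimal values or a policy to accuracy $H/4$, then

$$p^3M=\tilde\Omega(|S||A|H),$$

provided that $|S|\ge H^8$ and that $p$ is below $H$ by a logarithmic factor. The bound holds for every $|A|\ge2$, and also for the smooth Bellman equation with $\beta\ge10\ln|A|$. For polylogarithmically many sweeps it is tight up to logarithmic factors in the policy problem, so no sketch improves on plain sampling of the model. With sketches the size of a Q-table, $\tilde\Omega(H^{1/3})$ sweeps are necessary. We do not claim that the exponent $1/3$ is optimal.

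## Introduction

Value Iteration (VI) reads the whole model once per iteration, stores one vector, and needs on the order of $H$ iterations. Newton's method often needs far fewer iterations, but it forms a large Jacobian. Liu et al. (2024) proposed two ways to shrink this object. Their Newton Value Iteration (NVI) removes the action dimension from the linear system, and their Sketched Newton Value Iteration (SNVI) keeps only a $k$-dimensional sketch of the Jacobian. They proved a sublinear rate for SNVI under star-convexity assumptions, and they suggested restarts and a model-free version as next steps.

Behind these proposals lies a question that does not depend on the particular algorithm. *How large must a sketch of an MDP be, if a few sweeps are to replace the $H$ sweeps of VI?* One answer is known to suffice: $\tilde O(H)$ sampled transitions per state-action pair determine a good policy (Li et al. 2020). This is $H$ times larger than a Q-table, and a better sketch might seem likely to exist. A sweep can compute exact expectations, sample by importance, and adapt to earlier sweeps. For undirected Laplacian systems, polylogarithmically many matrix-vector products already give a spectral approximation (Jambulapati, Shiragur, and Sidford 2018). Moreover, $O(|S||A|)$ words suffice to solve an MDP when many rounds of fresh samples are available (Jin et al. 2024).

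We show that no better sketch exists for optimal control. Write $\Lambda=\lceil\log_2(|S||A|)\rceil$. Our contributions are the following.

- **A trade-off for all methods.** For $|S|\ge H^8$, any method that reaches accuracy $H/4$ with $p$ sweeps of $M$ bits has
$$p=\Omega\Big(\min\Big\{\frac H\Lambda,\ \Big(\frac{|S||A|H}{M\Lambda^2}\Big)^{1/3}\Big\}\Big).$$
This covers all streaming algorithms and all linear or nonlinear sketches of finite precision (Theorems 2 and 3).
- **The optimal sketch size.** Suppose that $p$ is polylogarithmic, that $H$ exceeds $p$ by a logarithmic factor, and that $|S|$ exceeds $H^2$ by a polylogarithmic factor. Then the memory needed to find an $H/4$-optimal policy in $p$ passes is $\tilde\Theta(|S||A|H)$ (Theorem 4).
- **Polynomially many passes with two actions.** With two actions and $H=|S|^{3/10}$, every streaming algorithm with $\tilde O(|S|)$ memory needs $\tilde\Omega(|S|^{1/10})$ passes to reach accuracy $H/4$ (Corollary 2).

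The main difficulty is that the algorithm may store more than one number per state-action pair. A lower bound must therefore hide many useful bits inside each transition row, although the choice of a row conveys few bits and averaging tends to destroy signals. We pack many entries of a lookup table into one row, and we let the agent *wait* for the entry that it wants. Waiting for an entry that is present costs little. Waiting for an accidental match costs more in discounting than the match is worth, so errors do not accumulate from one lookup to the next.

## Related Work

Lower bounds for VI-type methods usually restrict the form of the iterates. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) treat methods that stay in a span generated by Bellman evaluations. Salgia and Chi (2024) bound the communication of a class of federated Q-learning algorithms. Chen and Wang (2017) count accesses to the input, and Azar, Munos, and Kappen (2013) count samples. Neither count limits a method that reads the whole model in every sweep. Dereziński, Epperly, and Meyer (2026) prove matrix-vector lower bounds for general linear systems, which lack Markov structure.

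On the algorithmic side, Jin et al. (2025) trade $\tilde O(\alpha H)$ products with the transition matrix against $\tilde O(\alpha^{-2})$ samples per pair, for $1/H\le\alpha<1$. Their choice $\alpha=H^{-1/3}$ gives $\tilde O(H^{2/3})$ sweeps of size $\tilde O(|S||A|)$. To our knowledge, no lower bound growing with $H$ was known for arbitrary methods with sweeps of that size. For streams without control, see the random-walk results of Das Sarma, Gollapudi, and Panigrahy (2011) and Chen et al. (2021).

Our reduction starts from pointer chasing (Nisan and Wigderson 1993), a standard source of multi-pass lower bounds (Guruswami and Onak 2016; Assadi, Chen, and Khanna 2019). For $d$ steps on $n$ pointers and $d-1$ rounds, the known bounds are of order $n/d$ (Yehudayoff 2020; Mao, Yang, and Zhang 2025). We need order $n$ for $d/100$ rounds, and we prove this for permutations.

The tool for that proof is the density-restoring partition of Göös, Pitassi, and Watson (2017). Mao, Yang, and Zhang (2025) applied it to pointer chasing, and Kupavskii and Zakharov (2024) used a similar decomposition for permutations. Representing a list by the union of its members' labels goes back to superimposed codes (Kautz and Singleton 1964). Viewing an MDP as a game between a prover and chance goes back to Papadimitriou (1985).

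## Preliminaries

An MDP has $|S|$ numbered states, $|A|\ge2$ actions per state, rewards $r_{sa}\in[0,1]$, transition rows $P_{sa}$, and discount factor $\gamma=1-1/H$. The optimal value $v^*$ is the fixed point of

$$T(v)_s=\max_a\{r_{sa}+\gamma P_{sa}^\top v\}.$$

The value of a policy $\pi$ is $v^\pi$. All values lie in $[0,H]$.

**Smooth Bellman Operator.** NVI and SNVI seek the fixed point $v_\beta^*$ of

$$T_\beta(v)_s=\frac1\beta\ln\sum_a e^{\beta(r_{sa}+\gamma P_{sa}^\top v)}.$$

Both operators are $\gamma$-contractions in the max-norm, and they differ by at most $\ln|A|/\beta$. Hence

$$\|v_\beta^*-v^*\|_\infty\le H\ln|A|/\beta. \tag{1}$$

**Solving an MDP.** Fix any one of the following outputs:

1. a vector $v$ with $\|v-v^*\|_\infty\le H/4$;
2. a vector $v$ with $\|v-v^*_\beta\|_\infty\le H/4$, for a given $\beta\ge10\ln|A|$;
3. a deterministic policy $\pi$ with $\|v^\pi-v^*\|_\infty\le H/4$.

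A method *solves* MDPs of given $|S|$, $|A|$ and $\gamma$ if it produces that output with probability at least $1/2$ on each of them.

**Sketched Methods.** Split the table of rewards and transitions into two halves: the data of the first $\lfloor|S|/2\rfloor$ states, and the data of the others.

**Definition 1.** A *sketched method with $R$ rounds and total size $C$* has prescribed lengths $M_1+\dots+M_R=C$, and it visits the two halves alternately. In round $t$ it chooses an arbitrary function with $M_t$-bit values, and it receives the value of this function on the current half. The choice may depend on all earlier answers and on random bits. The output is a function of the answers and the random bits. If $R=2p$ and every $M_t=M$, the method *uses $p$ sweeps of size $M$*.

The definition places no limit on computation, and the method remembers every answer. It includes the following cases.

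- **Streaming.** An algorithm with $M$ bits of memory that makes $p$ passes over the table in state order uses $p$ sweeps of size $M$. The answers are its memory states.
- **Distributed planning.** Two machines that each hold one half and exchange $R$ messages of total length $C$ form a sketched method, if the output is determined by the messages.
- **Matrix-free methods.** One sweep can return Bellman updates, Q-values, sampled transitions, rows of the Jacobian $\nabla T_\beta(v)$, or products with this Jacobian and its transpose. Each is assembled from one contribution per half. The size of the sweep is the number of bits returned.

Sizes are counted in bits, so oracles that return real numbers of unlimited precision are not covered.

**Notation.** We write $[q]=\{1,\dots,q\}$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(|S||A|H)$.

## Pointer Chasing with Few Rounds

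Let $V_0$ and $V_1$ be disjoint sets of $n$ *pointers* each. Player 0 holds a uniformly random bijection $f_0:V_0\to V_1$. Player 1 holds an independent uniformly random bijection $f_1:V_1\to V_0$. Together they form a permutation $f$ of $V=V_0\cup V_1$. Fix $z_0\in V_0$ and put $z_\ell=f(z_{\ell-1})$.

The cycle of $f$ through $z_0$ has length $2i$, with $i$ uniform on $[n]$. Thus

$$\Pr[z_0,\dots,z_\ell\text{ are not distinct}]\le\frac{\ell}{2n}. \tag{13}$$

In this section we show that a protocol with few rounds and little communication cannot even output a short list containing the chain.

### Spread Sets of Bijections

Fix one player. For a partial matching $\tau$, let $\Omega(\tau)$ be the set of that player's bijections that contain $\tau$, so $|\Omega(\tau)|=(n-|\tau|)!$. For nonempty $X\subseteq\Omega(\tau)$ define

$$\Psi(X,\tau)=|\tau|+\log_2\frac{|\Omega(\tau)|}{|X|}\ \ge\ |\tau|,$$

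and set $\Psi(\emptyset,\tau)=\infty$.

Call $(X,\tau)$ *spread* if $\Psi(X\cap\Omega(\tau'),\tau')\ge\Psi(X,\tau)$ for every partial matching $\tau'\supseteq\tau$. Equivalently, a uniform element of $X$ contains any $j$ given edges outside $\tau$ with probability at most

$$\frac{2^j}{(n-|\tau|)(n-|\tau|-1)\cdots(n-|\tau|-j+1)}. \tag{2}$$

**Lemma 1.** *Every nonempty $X\subseteq\Omega(\tau)$ has a partition into sets $X_i$, with partial matchings $\tau_i\supseteq\tau$, such that each $(X_i,\tau_i)$ is spread and*

$$\sum_i\frac{|X_i|}{|X|}\Psi(X_i,\tau_i)\le\Psi(X,\tau)+2.$$

*Proof.* Start with $Y_1=X$. While $Y_i$ is nonempty, choose $\tau_i\supseteq\tau$ to minimize $\Psi(Y_i\cap\Omega(\tau_i),\tau_i)$. Put $X_i=Y_i\cap\Omega(\tau_i)$ and $Y_{i+1}=Y_i\setminus X_i$.

By minimality, $(X_i,\tau_i)$ is spread. Comparing $\tau_i$ with $\tau$ gives

$$\Psi(X_i,\tau_i)\le\Psi(Y_i,\tau)=\Psi(X,\tau)+\log_2(1/y_i),\qquad y_i=|Y_i|/|X|.$$

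Finally,

$$\sum_i(y_i-y_{i+1})\log_2(1/y_i)\le\int_0^1\log_2(1/y)\,dy<2.\qquad\square$$

### Communication Analysis

**Theorem 1.** *Let $d=100R$ and $n\ge100d$. Suppose the players use public randomness and send $R$ messages of prescribed lengths, totalling $C\le n/200$ bits. Let $Z\subseteq V$, with $|Z|\le n/100$, be determined by the messages and the public randomness. Then*

$$\Pr[z_1,\dots,z_d\in Z]<1/5.$$

*Proof.* By averaging, we may fix the public randomness.

*Step 1: refining the transcript.* We maintain spread pairs $(X_0,\tau_0)$ and $(X_1,\tau_1)$ such that, given the history, $(f_0,f_1)$ is uniform on $X_0\times X_1$. Initially each $X_i$ contains all bijections and each $\tau_i$ is empty.

A message of $M_t$ bits splits the speaker's set into at most $2^{M_t}$ parts. Restricting to the part that occurs raises $\Psi$ in expectation by the entropy of the message, which is at most $M_t$. We then partition that part by Lemma 1, and add to the history the piece that contains the speaker's input. Both operations depend only on the speaker's input and the history, so the product structure is preserved.

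Let $\Gamma=\tau_0\cup\tau_1$ be the directed graph of *known edges*, and let $m=|\Gamma|$. The graph $\Gamma$ only grows, and it consists of disjoint paths and cycles. At the end of the protocol $\mathbb E\,m\le C+2R$. Since $R\le n/10^4$,

$$\Pr[m>n/16\text{ at the end}]\le16(C+2R)/n<0.09. \tag{3}$$

*Step 2: progress in one round.* Let $\rho$ be the number of known edges reachable from $z_0$ in $\Gamma$. We claim that a round starting with $m\le n/16$ increases $\rho$ by less than $4$ in expectation.

By symmetry, let player 0 speak. After the round, every known edge belongs to $f_0$ or to the present $\tau_1$. If $z_0$ lies on a known cycle, or if its known path ends in $V_1$, then $\rho$ does not change.

Otherwise, follow $f$ from the end of that path. The walk takes an unknown edge of $f_0$ to the first vertex of a maximal known path $Q_1$, which may be a single vertex. It traverses $Q_1$, takes an unknown edge to a path $Q_2$, and so on. We stop when a path ends in $V_1$ or when the cycle through $z_0$ closes. The increase in $\rho$ is at most $\sum_j(1+|Q_j|)$, where $|Q_j|$ counts edges.

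Each $Q_j$ starts in $V_1$. To reach $Q_j$, the paths $Q_1,\dots,Q_{j-1}$ must be distinct and end in $V_0$, so each of them has at least one edge. Hence $j\le m+1$, and there are at most $m^{j-1}$ choices for these paths. A choice of $Q_1,\dots,Q_j$ specifies $j$ edges outside $\tau_0$. By (2), it has probability at most

$$\Big(\frac2{n-2m}\Big)^j\le\Big(\frac3n\Big)^j.$$

The sum of $1+|Q|$ over all maximal known paths that start in $V_1$ is at most $n+m$. The expected increase is therefore at most

$$\sum_{j\ge1}m^{j-1}\Big(\frac3n\Big)^j(n+m)\le\frac{3\cdot17/16}{1-3/16}<4.$$

Summing over the rounds and applying Markov's inequality, we obtain, at the end of the protocol,

$$\Pr[\rho\ge d,\ m\le n/16]\le4R/d=0.04. \tag{4}$$

*Step 3: the next pointer.* Suppose that the protocol ends with $\rho<d$ and $m\le n/16$. If $z_0$ lies on a known cycle, then $z_0,\dots,z_d$ are not distinct, which has probability at most $d/(2n)\le0.005$.

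Otherwise the edge leaving $z_\rho$ is unknown. The history determines $Z$, so (2) shows that $z_{\rho+1}\in Z$ has conditional probability at most $3|Z|/n\le0.03$. Adding these two bounds to (3) and (4) gives less than $1/5$. $\square$

## Pointer Chasing Inside an MDP

We now store $f$ in an MDP that has far fewer than $n$ state-action pairs when $H$ is large. Throughout this section we assume

$$1\le R\le\frac{H}{c_1\Lambda},\qquad |S|\ge c_1R^4(H+R^2)^2\Lambda^4, \tag{5}$$

where $c_1\ge1000$ is a sufficiently large absolute constant. If $|S|\ge H^8$, then the second condition follows from the first.

### The Construction

Set

$$d=100R,\qquad D=400d,\qquad\lambda=D\Lambda,\qquad q=100\lambda D\big(\lceil H/d\rceil+D\big),\qquad g=2\lambda q.$$

Then $g=O(R^2(H+R^2)\Lambda^2)$, so (5) gives $|S|\ge4g^2$. Let $w$ be the largest power of two that is at most $|S|/(4g)$, and put

$$h=2+\log_2w\le\Lambda,\qquad L=\Big\lfloor\frac H{10dh}\Big\rfloor,\qquad n=q\,w|A|\,L.$$

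By (5), $H/(10dh)\ge1$. Hence

$$\frac H{20dh}\le L\le\frac H{10dh}. \tag{6}$$

Since $w\ge|S|/(16\lambda q)$, it follows that

$$n\ge\frac{|S||A|H}{128000\,d^2\Lambda^2}. \tag{7}$$

Also $n\ge qL\ge100DL$.

**Labels.** For each side $i\in\{0,1\}$ and each $j\in[\lambda]$, independently choose a uniformly random partition of $V_i$ into $q$ numbered classes of size $n/q$. These choices are public and independent of $f$.

A *label* is a triple $(i,j,b)\in\{0,1\}\times[\lambda]\times[q]$, so there are $g$ labels. For $t\in V_i$, let $\kappa_j(t)=(i,j,b)$, where $b$ is the class of $t$ in the $j$-th partition.

The *list* of a label $x=(i,j,b)$ is

$$B(x)=\{t\in V_{1-i}:\kappa_j(f(t))=x\}.$$

It has exactly $n/q=w|A|L$ elements. Using a fixed order on $V$, cut it into $w|A|$ *batches* of $L$ pointers.

**Algorithm 1: Construction of the MDP**

**Input:** the permutation $f$ and the partitions.

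1. For each label $x$, build a complete binary tree with $w$ leaves whose root is a state named $x$. At internal nodes, action 1 moves left and every other action moves right.
2. Assign one batch of $B(x)$ to each pair consisting of a leaf of this tree and an action. The action draws $t$ uniformly from its batch and $j$ uniformly from $[\lambda]$. It then moves to the *gate* $(x,\kappa_j(t))$.
3. There is a gate $(x,y)$ for every ordered pair of labels on opposite sides. At this gate, action 1 moves to $y$ and every other action returns to $x$.
4. Override the roots $\kappa_1(z_0),\dots,\kappa_\lambda(z_0)$ so that they are absorbing with reward $1$. Call them *seeds*.
5. Add an absorbing state $o$ with reward $1/2$. For each label $x$, add a *probe* at which action 1 moves to $x$ and every other action moves to $o$.
6. Give reward $0$ to all other state-action pairs, and pad with absorbing states up to $|S|$ states.

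The trees use at most $|S|/2$ states, and the gates, probes and $o$ use at most $g^2\le|S|/4$. So the construction fits.

Only the leaves depend on $f$. Leaves of side-1 labels depend on $f_0$, and leaves of side-0 labels depend on $f_1$. The trees of one side use at most $|S|/4$ states. We number the side-1 trees in the first half and the side-0 trees in the second half. Player $0$ then knows the first half of the table, and player $1$ knows the second.

**Remark 1.** All transition probabilities are multiples of $1/(L\lambda)$, and $L\lambda\le20H\Lambda$. The hard instances therefore have entries of logarithmic bit length.

### Value Analysis

Call a label *warm* if it equals $\kappa_j(z_\ell)$ for some $j$ and some $0\le\ell<D$.

**Lemma 2.** *With probability at least $0.97$ over $f$ and the partitions, both of the following hold.*

*(a) The labels $\kappa_j(z_\ell)$, for $j\in[\lambda]$ and $0\le\ell\le D$, are pairwise distinct.*

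*(b) Every batch has fewer than $\Lambda$ pairs $(t,j)$ such that $t$ is in the batch, $t\notin\{z_0,\dots,z_{D-1}\}$, and $\kappa_j(t)$ is warm.*

*Proof.* The pointers $z_0,\dots,z_D$ are distinct except with probability $D/(2n)\le0.005$. Two distinct pointers on the same side share their $j$-th label with probability at most $1/q$. So (a) fails with probability at most

$$0.005+\lambda D^2/q\le0.015.$$

For (b), consider a batch of a side-$i$ label. It is determined by $f$ and the partitions of $V_i$, whereas the labels of its members come from the partitions of $V_{1-i}$. Condition on $f$, on the partitions of $V_i$, and on the labels of $z_0,\dots,z_{D-1}$.

Now expose any $\Lambda$ eligible pairs $(t,j)$, one at a time. In each partition, at most $D+L\le n/2$ pointers have been exposed before the current one, and at most $D$ classes are warm. Each new label is therefore warm with conditional probability at most

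$$\frac{D\,(n/q)}{n/2}=\frac{2D}q.$$

Since $L\le H/d$, the batch violates (b) with probability at most

$$(L\lambda)^\Lambda(2D/q)^\Lambda\le50^{-\Lambda}.$$

There are at most $|S||A|\le2^\Lambda$ batches, so (b) fails with probability at most $25^{-\Lambda}\le0.01$. $\square$

Write $u^*=v^*/H$. Seeds have $u^*=1$. From any other label $x$, the agent reaches a leaf, draws a gate $(x,y)$, and arrives at $x$ or $y$. This *trial* takes exactly $h$ steps and earns no reward. Hence, on the labels that are not seeds, $u^*$ is the fixed point of

$$\Phi(u)(x)=\gamma^h\max_{\text{batches of }x}\ \mathbb E_{t,j}\max\{u(x),u(\kappa_j(t))\}, \tag{8}$$

with the values at the seeds held equal to $1$. The map $\Phi$ is a monotone contraction.

**Lemma 3.** *If (a) and (b) hold, then $u^*(\kappa_j(z_\ell))\ge0.9$ for all $j$ and all $\ell\le d$. Moreover, $u^*(x)\le0.1$ for every label $x$ that is not warm.*

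*Proof.* *Lower bound.* Let $x=\kappa_j(z_\ell)$ with $1\le\ell\le d$. Then $z_{\ell-1}\in B(x)$. The agent repeatedly selects the batch containing $z_{\ell-1}$, and it passes through a gate only when the gate leads to a label of $z_{\ell-1}$. Each trial succeeds with probability at least $1/L$.

Continuing in this way, the agent reaches a seed at a time $\theta$ with

$$\mathbb E\,\theta\le dhL\le H/10,$$

by (6). Therefore $u^*(x)\ge\mathbb E\gamma^\theta\ge1-\mathbb E\,\theta/H\ge0.9$.

*Upper bound.* Give $\kappa_j(z_\ell)$ the *rank* $\ell$ for $0\le\ell\le D$, and give all other labels the rank $D$. This is well defined by (a). Put

$$\bar u(x)=1-0.9\,\mathrm{rank}(x)/D.$$

Then $\bar u=1$ at the seeds, $\bar u\ge0.1$ everywhere, and $\bar u=0.1$ at labels that are not warm. It suffices to prove $\Phi(\bar u)\le\bar u$, because iterating this inequality gives $u^*\le\bar u$.

Fix a label $x$ of rank $\ell\ge1$ and one of its batches. We bound the gain $\max\{0,\bar u(\kappa_j(t))-\bar u(x)\}$ in three cases.

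- Suppose $t=z_i$ with $i<D$. Since $t\in B(x)$, the label $x$ belongs to $z_{i+1}$, so $i=\ell-1$. At most one pointer of the batch is of this kind. This case has probability at most $1/L$ and gain $0.9/D$.
- Suppose $t\notin\{z_0,\dots,z_{D-1}\}$ and $\kappa_j(t)$ is warm. By (b), this case has probability at most $\Lambda/(L\lambda)=1/(DL)$. Its gain is at most $1$.
- Otherwise $\bar u(\kappa_j(t))=0.1$, and the gain is zero.

By (6) and $D=400d$, the expected gain is at most

$$\frac2{DL}\le\frac h{10H}\le\frac hH\,\bar u(x).$$

Since $\gamma(1+1/H)\le1$, we conclude that

$$\Phi(\bar u)(x)\le\gamma^h\Big(1+\frac hH\Big)\bar u(x)\le\gamma^h\Big(1+\frac1H\Big)^h\bar u(x)\le\bar u(x).\qquad\square$$

## Lower Bounds for Sketched Methods

### The Trade-off

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Under condition (5), every sketched method with $R$ rounds that solves MDPs with $|S|$ states, $|A|\ge2$ actions and horizon $H$ has total size*

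$$C\ge c_0\,\frac{|S||A|H}{R^2\Lambda^2}.$$

*This holds for each of the three kinds of output, even if the inputs are restricted to the MDPs of Algorithm 1.*

*Proof.* The players draw the partitions and the method's random bits publicly. They run the method on the MDP of Algorithm 1, with each answer sent by the player who knows the relevant half. This is a protocol with $R$ messages and $C$ bits.

If the output is a vector $v$, *accept* a label $x$ when $v(x)>H/2$. If the output is a policy, accept $x$ when the policy plays action 1 at the probe of $x$.

Suppose that the output is correct and that (a) and (b) hold. This has probability at least $0.47$. We claim that every label with $u^*\ge0.9$ is accepted and every label with $u^*\le0.1$ is rejected.

- For a vector, (1) gives $\|v-v^*\|_\infty\le0.35H$ in both cases. The claim follows.
- For a policy, moving to $o$ is worth $\gamma H/2$ at the probe of $x$. Moving to $x$ is worth at most $\gamma Hu^*(x)$, with equality under optimal play. A wrong decision therefore loses at least $0.4\gamma H$. This exceeds $H/4$, since (5) gives $H\ge1000$.

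By Lemma 3, all labels of $z_1,\dots,z_d$ are accepted, and every accepted label is warm. Let

$$Z=\{t\in V:\kappa_1(t)\text{ is accepted}\}.$$

Then $Z$ contains $z_1,\dots,z_d$, and $|Z|\le Dn/q\le n/100$. On outcomes where $|Z|>n/100$, replace $Z$ by the empty set.

This protocol succeeds with probability greater than $1/5$. Theorem 1 therefore forces $C>n/200$, and (7) completes the proof. $\square$

**Theorem 3.** *Suppose a method solves MDPs with $p$ sweeps of size $M$. If (5) holds with $R=2p$, then*

$$p^3M\ge\frac{c_0|S||A|H}{8\Lambda^2}. \tag{9}$$

*In particular, if $|S|\ge H^8$, then for an absolute constant $c>0$,*

$$p\ge c\,\min\Big\{\frac H\Lambda,\ \Big(\frac{|S||A|H}{M\Lambda^2}\Big)^{1/3}\Big\}. \tag{10}$$

*Proof.* Apply Theorem 2 with $R=2p$ and $C=2pM$ to obtain (9). If $|S|\ge H^8$, then either $2p>H/(c_1\Lambda)$ or (5) holds. Both cases give (10). $\square$

### The Optimal Sketch Size

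We use the following result of Li et al. (2020, Theorem 1). Let $0<\epsilon\le H$ and $0<\delta<1$. Given the rewards and

$$O\big(H^3\epsilon^{-2}\log(|S||A|H/(\epsilon\delta))\big)$$

independent next-state samples per pair, planning in the empirical MDP with slightly perturbed rewards returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

**Theorem 4.** *Consider tables whose entries have a common denominator at most $(|S||A|H)^2$. Let $p\le\Lambda^{O(1)}$, and let (5) hold with $R=2p$. The least memory with which $p$ passes can find an $H/4$-optimal policy with probability $1/2$ is $\tilde\Theta(|S||A|H)$ bits. One pass attains this bound.*

*Proof.* The lower bound is (9), since Remark 1 shows that the hard instances have the required form.

For the upper bound, take $\epsilon=H/4$ and $\delta=1/2$ in the result above. It requires $O(H\log(|S||A|H))$ samples per pair. While reading a row, draw that many uniform integers up to the common denominator, and compare them with the running sum of the row's numerators. This produces exact independent samples in one pass. The samples and the rewards occupy $O(|S||A|H\log^2(|S||A|H))$ bits. $\square$

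### Consequences for Newton-Type Methods

**Large action spaces.** An iteration of SNVI with sketch size $k$ uses the residual and $k$ products with the Jacobian or its transpose. These amount to $O(k|S|)$ numbers. The choice $k=|S|$ gives the full Jacobian used by NVI. Substituting in (10) gives the following.

**Corollary 1.** *Let $|S|\ge H^8$. Suppose a method solves MDPs, and that each iteration obtains $O(k|S|)$ numbers of $b$ bits in one sweep. Then it needs*

$$\Omega\Big(\min\Big\{\frac H\Lambda,\ \Big(\frac{|A|H}{kb\Lambda^2}\Big)^{1/3}\Big\}\Big)$$

*iterations in the worst case, whatever its sketches, step sizes, restarts and schedule for $\beta$.*

If $|A|\ge b|S|H^2$, the bound is $\Omega(H/\Lambda)$ even with full Jacobians, while VI needs $O(H)$ sweeps. Granting the method several complete Q-tables per iteration does not remove the horizon either. With $M=\tilde O(|S||A|)$, the bound (10) is $\tilde\Omega(H^{1/3})$.

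**Large state spaces.** The obstruction persists when there are only two actions.

**Corollary 2.** *Let $|A|=2$ and $H=|S|^{3/10}$. Every streaming algorithm that solves these MDPs with $\tilde O(|S|)$ bits of memory makes $\tilde\Omega(|S|^{1/10})$ passes.*

*Proof.* Suppose $p\le c|S|^{1/10}/\Lambda$ for a small absolute constant $c$, since otherwise we are done. With $R=2p$ we have $R^2\le H$ and $R\Lambda\le H/c_1$. Also

$$c_1R^4(H+R^2)^2\Lambda^4\le4c_1(R\Lambda)^4H^2\le|S|.$$

So (5) holds, and (9) gives $p^3=\tilde\Omega(|S|^{3/10})$. $\square$

## Conclusion

For sufficiently large MDPs, polylogarithmically many sweeps require a sketch of $\tilde\Theta(|S||A|H)$ bits in the worst case. This is the size of the sampled model. No choice of sketch, and no amount of second-order computation, gives a method that is both as compact as a Q-table and polylogarithmic in the horizon on all instances.

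Our bounds concern worst-case instances and rounds of access to the model. They do not restrict local convergence rates or performance on structured problems. They also do not bound the total work of methods that make many cheap random accesses.

We have not determined the full trade-off between the extremes. For sweeps of size $\tilde O(|S||A|)$, the exponent of $H$ lies between our $1/3$ and the $2/3$ of Jin et al. (2025). Each of the three factors of $p$ in (9) has a separate source:

- the lookups share one horizon;
- each table entry is repeated under $\lambda$ labels;
- information accumulates over the sweeps.

Removing any one of these losses would improve the exponent.
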